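# On the sufficiency of unbiased acceptance ratios for Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-negative unbiased estimator of a target density is enough to build an exact Markov chain Monte Carlo algorithm. When the Metropolis–Hastings acceptance ratio is estimated instead, existing exact methods ask for more: a known bound, a known noise distribution, or a symmetry between the forward and reverse estimators. We show that non-negativity and unbiasedness suffice, and we determine the price. Without any moment assumption, we construct acceptance tests that satisfy detailed balance and whose acceptance probability is unaffected by the noise and arbitrarily close to that of Metropolis–Hastings. For noise of finite variance, their running time has a tail of order $n^{-1/2}$. We prove that no exact test improves on this tail, or on its constant, at any single noise distribution. This barrier disappears if the algorithm may undo its earlier moves. An update with asymmetric acceptance ratio, acting on a stack of past states, has the correct marginal distribution, uses two estimates per iteration and converges at the usual Monte Carlo rate.

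*Keywords:* Bernoulli factory; Intractable likelihood; Markov chain Monte Carlo; Pseudo-marginal algorithms; Sequential tests.

## 1 Introduction

Let $\pi$ be a probability distribution on a Polish space $\mathsf X$ and let $q$ be a proposal kernel. The Metropolis–Hastings (MH) kernel $P$ accepts $y\sim q(x,\cdot)$ with probability $\min\{1,r(x,y)\}$, where

$$r(x,y)=\frac{\pi(\mathrm dy)q(y,\mathrm dx)}{\pi(\mathrm dx)q(x,\mathrm dy)} .$$

We assume that $0<r(x,y)=1/r(y,x)<\infty$ for all proposed pairs. We are interested in the case where $r$ cannot be evaluated and we can only draw from distributions $F_{x,y}$ on $[0,\infty)$ such that

$$\int s\,F_{x,y}(\mathrm ds)=r(x,y). \tag{1}$$

The pseudo-marginal theorem allows one to replace the *density* of $\pi$ by any non-negative unbiased estimator (Lin et al., 2000; Beaumont, 2003; Andrieu and Roberts, 2009). Andrieu et al. (2018, Remark 1) warn that the same substitution fails for the *ratio*.

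**Example 1.** Let $\pi$ be uniform on $\{x,y\}$ and let $q$ always propose the other point, so that $r=1$. Take $F_{x,y}=\delta_1$ and $F_{y,x}=(\delta_0+\delta_2)/2$. Substitution gives acceptance probabilities $1$ and $1/2$, and hence the invariant distribution $(1/3,2/3)$.

This rules out one algorithm. We ask whether some other algorithm is exact under (1) alone, and at what cost.

### 1.1 Estimators with additional structure

Existing exact methods rely on one of three kinds of extra information.

The first is a known upper bound. Kennedy and Kuti (1985) use an acceptance probability linear in the estimate, which is valid as long as it stays in $[0,1]$. Violations of this constraint led Lin et al. (2000) to estimate densities instead. Bernoulli factory implementations of Barker's rule also require bounds (Gonçalves et al., 2017; Vats et al., 2022).

The second is a known noise distribution, as in the penalty method of Ceperley and Dewing (1999).

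The third is a symmetry: the reciprocal of a draw from $F_{y,x}$ must have the size-biased law $sF_{x,y}(\mathrm ds)/r(x,y)$. This underlies the exchange algorithm and its generalisations (Murray et al., 2006; Nicholls et al., 2012; Andrieu and Vihola, 2016). Averaging destroys the symmetry. The MH algorithm with asymmetric acceptance ratio (MHAAR) of Andrieu et al. (2018, 2021) restores exactness, but still needs the symmetry for the individual terms.

### 1.2 Estimators without additional structure

Such information is easily lost. Suppose that the artificial datasets of the exchange algorithm come from a black-box simulator driven by antithetic or randomised quasi-Monte Carlo inputs. The averaged ratio satisfies (1). To use it in MHAAR, however, one must simulate the other datasets conditionally on a given one (Andrieu et al., 2018, Theorem 2). The usual alternative is to tolerate a bias (Alquier et al., 2016).

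There is a reason to expect that nothing better is possible. A very rare, very large value can change a mean without being seen in a finite sample (Bahadur and Savage, 1956). Jacob and Thiery (2015) use this to show that non-negative unbiased estimates of $r$ cannot be converted into such estimates of $1/r$.

Our starting point is that (1) provides estimators of both $r$ and $1/r$. Unseen large values can only increase the two means, whose product is known to be one. An algorithm can therefore detect that something remains unseen, although it cannot tell on which side.

### 1.3 Contribution

In Section 2 we construct, for each $K\ge1$, a test that accepts with probability exactly $r/(1+r^K)^{1/K}$ under (1) alone. We characterise all the acceptance functions that can be realised, and we give a simple implementation of the MHAAR kernel that needs no symmetry.

In Section 3 we prove a lower bound on the running time of *every* exact test, whatever its acceptance probability. Our tests attain it, constant included, at every noise distribution of finite variance. The test with $K=1$ has the optimal order at every noise distribution.

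Since these running times have infinite mean, Section 4 turns to algorithms with memory. It gives a counterpart of the pseudo-marginal theorem for ratios, with bounded cost per iteration and an explicit asymptotic variance.

To our knowledge these results are new. Borrowed techniques are credited where they are used, and two proofs are deferred to the Appendices.

## 2 Exact acceptance tests

### 2.1 Set-up

Fix $x\neq y$ and write $F=F_{x,y}$, $G=F_{y,x}$ and $r=r(x,y)$. Let $\mathsf m(F)$ denote the mean of $F$. All we know is that $(F,G)$ belongs to the set $\mathcal M$ of pairs of distributions on $[0,\infty)$ with finite means and $\mathsf m(F)\mathsf m(G)=1$.

Information arrives in independent *rounds* $(R_i,R_i')\sim F\otimes G$. A *test* is a possibly randomised stopping time for this sequence, together with a decision to accept or reject. Let test 1 govern the move $x\to y$ and test 2 the move $y\to x$. Write $\tau_1,\tau_2$ for their stopping times and $\alpha_1,\alpha_2$ for their acceptance probabilities. The pair is *exact* if, for every $(F,G)\in\mathcal M$, both tests stop almost surely and

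$$\alpha_1=r\,\alpha_2,\qquad r=\mathsf m(F). \tag{2}$$

This is detailed balance, and on a two-point space it is equivalent to invariance. The two tests may differ, and may depend on $x$ and $y$.

The relative errors and their total variance are

$$\zeta=R/r-1,\qquad \zeta'=rR'-1,\qquad \sigma^2=\mathbb E[\zeta^2]+\mathbb E[\zeta'^2]\in[0,\infty].$$

We write $c_0\approx0.3989$ for the mean of the positive part of a standard normal variable.

### 2.2 Removing the noise from the acceptance probability

For an integer $K\geq 1$ let

$$g_K(r)=\frac{r}{(1+r^K)^{1/K}} .$$

Then $g_K(r)=rg_K(1/r)$ and $g_K(r)\ge2^{-1/K}\min\{1,r\}$. The case $K=1$ is Barker's rule. The functions

$$\phi(t)=\Big(\frac t{1+t}\Big)^{1/K},\qquad \psi(t)=1-(1+t)^{-1/K}$$

are concave and increasing, vanish at $0$, and satisfy $\phi(r^K)=g_K(r)=1-\psi(r^{-K})$.

Let $U_n$ be the average of $R_{i_1}\cdots R_{i_K}$ over $i_1<\dots<i_K\le n$, with $U_n=0$ for $n<K$. Define $U_n'$ likewise from the $R_i'$, and set $a_n=\phi(U_n)$ and $b_n=\psi(U'_n)$. These are budgets for acceptance and rejection. The test spends as much of both as it can.

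For a symmetric function $A$ of $n-1$ rounds, let $\mathsf SA$ be its average over the $n$ ways of deleting one of the first $n$ rounds. Starting from $A_0=B_0=0$, define symmetric functions

$$A_n=\mathsf SA_{n-1}+\theta_n(a_n-\mathsf SA_{n-1}),\qquad B_n=\mathsf SB_{n-1}+\theta_n(b_n-\mathsf SB_{n-1}),$$

where $\theta_n$ is the largest number in $[0,1]$ for which $A_n+B_n\le1$. Let $D_n=1-\mathsf SA_{n-1}-\mathsf SB_{n-1}$.

> **Algorithm 1: test with acceptance probability $g_K(r)$**
>
> For $n=1,2,\dots$, draw round $n$ and take one of three actions, with $0/0=0$:
> - accept, with probability $(A_n-\mathsf SA_{n-1})/D_n$;
> - reject, with probability $(B_n-\mathsf SB_{n-1})/D_n$;
> - otherwise continue.

Symmetrisation is used here as in Nacu and Peres (2005) and Łatuszyński et al. (2011). Their lower and upper envelopes must be ordered, whereas $a_n$ and $1-b_n$ may cross. The factor $\theta_n$ deals with this.

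**Theorem 1.** *For every $(F,G)\in\mathcal M$, Algorithm 1 stops almost surely and accepts with probability $g_K(r)$. Its stopping time satisfies $\mathbb P(\tau>n)=\mathbb E(1-a_n-b_n)_+$. If $\sigma<\infty$, then*

$$\lim_{n\to\infty}\sqrt n\,\mathbb P(\tau>n)=c_0\,\sigma\,\frac{g_K(r)}{1+r^K}. \tag{3}$$

*Proof.* We have $\mathsf SU_{n-1}\le U_n$, so Jensen's inequality gives $\mathsf Sa_{n-1}\le a_n$. Similarly $\mathsf Sb_{n-1}\le b_n$. By induction $\theta_n$ exists and

$$\mathsf SA_{n-1}\le A_n\le a_n,\qquad \mathsf SB_{n-1}\le B_n\le b_n,\qquad A_n+B_n=\min\{1,a_n+b_n\}.$$

In particular the algorithm is well defined.

Let $\mathcal G_n$ be generated by the symmetric functions of the first $n$ rounds and by all later rounds. Then $\mathcal G_n\subset\mathcal G_{n-1}$ and $\mathbb E[A_{n-1}\mid\mathcal G_n]=\mathsf SA_{n-1}$, and likewise for $B_{n-1}$. We claim that

$$\mathbb P(\text{accept by round }n\mid\mathcal G_n)=A_n,\qquad \mathbb P(\text{reject by round }n\mid\mathcal G_n)=B_n .$$

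Suppose this holds for $n-1$. Given $\mathcal G_n$, the test has then accepted before round $n$ with probability $\mathsf SA_{n-1}$, and reaches round $n$ with probability $D_n$. The probabilities used in that round are $\mathcal G_n$-measurable, so the claim holds for $n$. The formula for $\mathbb P(\tau>n)$ follows.

By the law of large numbers for U-statistics with integrable kernel, $a_n\to g_K(r)$ and $b_n\to1-g_K(r)$ almost surely. Hence $\tau<\infty$ almost surely. The test accepts with probability at most $g_K(r)$ and rejects with probability at most $1-g_K(r)$, so both bounds are equalities.

Now let $\sigma<\infty$. The variables $\sqrt n(r^{-K}U_n-1)$ and $\sqrt n(r^KU_n'-1)$ are independent, bounded in $L^2$, and asymptotically normal with variances $K^2\mathbb E[\zeta^2]$ and $K^2\mathbb E[\zeta'^2]$ (Serfling, 1980, Chapter 5). Moreover

$$r^K\phi'(r^K)=r^{-K}\psi'(r^{-K})=\frac{g_K(r)}{K(1+r^K)} .$$

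By the delta method, $\sqrt n(1-a_n-b_n)$ converges in law to a centred normal variable with standard deviation $\sigma g_K(r)/(1+r^K)$. It is bounded in $L^2$, because $|\phi(t)-\phi(r^K)|\le C|t-r^K|$ for all $t\ge0$, and similarly for $\psi$. Taking expectations of positive parts gives (3). ∎

Interchanging $R_i$ and $R'_i$ for the reverse move gives an exact pair. The resulting Markov kernel does not depend on the noise, and its right spectral gap is at least $2^{-1/K}\mathrm{Gap}_R(P)$.

**Corollary 1.** *Let $g:(0,\infty)\to[0,1]$ be non-constant. There is a test that stops almost surely and accepts with probability $g(r)$ for all $(F,G)\in\mathcal M$ if and only if $g$ is continuous and, for some integer $k$,*

$$\min\{g(r),1-g(r)\}\ge\Big(\frac{\min\{1,r\}}{1+r}\Big)^k\quad\text{for all }r>0.$$

*Thus $(1-\varepsilon)\min\{1,r\}$ can be realised for every $\varepsilon\in(0,1)$, but $\min\{1,r\}$ cannot.*

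*Proof.* Put $p=r/(1+r)$. Algorithm 1 with $K=1$ produces $p$-coins. Conversely, given $p$-coins, the number of heads before the first tail has mean $r$, and the number of tails before the first head has mean $1/r$. So $g$ can be realised exactly when $f(p)=g(p/(1-p))$ has a Bernoulli factory. Keane and O'Brien (1994) show that a non-constant $f$ has one on $(0,1)$ if and only if it is continuous and $\min\{f,1-f\}\ge\min\{p,1-p\}^k$ for some $k$. ∎

### 2.3 MHAAR without the symmetry

Algorithm 1 is economical in estimates, but a direct evaluation of $A_n$ visits all subsets of the data. We now give a test that needs only a running sum. Consider

$$\bar\alpha(x,y)=\tfrac12\,\mathbb E\min\{1,R\}+\tfrac r2\,\mathbb E\min\{1,R'\}. \tag{4}$$

This satisfies detailed balance, and so defines a $\pi$-reversible kernel $\bar P$. When $R$ and $R'$ are averages of $N$ symmetric estimators, $\bar P$ is the kernel $\mathring P^N$ of Andrieu et al. (2018). The symmetry serves there to simulate the second term of (4). We use instead the fact that $RR'$ has mean one.

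> **Algorithm 2: MHAAR for arbitrary unbiased estimators**
>
> 1. With probability $1/2$, draw $R$ and accept with probability $\min\{1,R\}$.
> 2. Otherwise draw $v\sim\mathcal U(0,1)$, and draw rounds until the first $\tau\geq1$ with $\sum_{i\le\tau}(R_iR_i'-1)>-v$. Accept with probability $\min\{1,1/R'_\tau\}$.

This stopping rule is the extra head scheme of Liggett (2002) and Holroyd and Peres (2005, Proposition 6). They state it for two-valued weights, so Appendix A verifies the form we need.

**Lemma 1.** *In step 2, $\mathbb P(\tau>n)=\frac12\mathbb E\big|n^{-1}\sum_{i\le n}R_iR_i'-1\big|\to0$, and $(R_\tau,R'_\tau)$ has law $ss'F(\mathrm ds)G(\mathrm ds')$.*

Step 2 therefore accepts with probability $\mathbb E[RR'\min\{1,1/R'\}]=r\,\mathbb E\min\{1,R'\}$, and Algorithm 2 implements $\bar P$.

## 3 The cost of exactness

One might hope to avoid the heavy tail in (3) by accepting less often, by letting the acceptance probability depend on the noise, or by tuning the test to one particular $(F,G)$. We show that none of these helps.

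### 3.1 A sharp lower bound

At equilibrium the move $y\to x$ is proposed $r$ times as often as $x\to y$. We therefore measure cost by

$$C(\lambda)=\mathbb E[1-e^{-\lambda\tau_1}]+r\,\mathbb E[1-e^{-\lambda\tau_2}].$$

To cover infinite variance, let

$$V(t)=\mathbb E\min\{\zeta^2,t|\zeta|\}+\mathbb E\min\{\zeta'^2,t|\zeta'|\}.$$

If $\sigma>0$, then $V(t)/t^2$ decreases continuously from $\infty$ to $0$, and we define $t_n$ by $t_n^2=nV(t_n)$. This is the usual scale for the fluctuations of a sum (Klass, 1980). It satisfies $t_n/\sqrt n\uparrow\sigma$.

**Theorem 2.** *Consider any exact pair of tests and any $(F,G)\in\mathcal M$ with $\alpha_1>0$ and $0<\sigma\le\infty$.*

1. *We have $\liminf_{\lambda\downarrow0}C(\lambda)/\sqrt\lambda\ge\alpha_1\sigma/\sqrt2$ and*
$$\limsup_{n\to\infty}\sqrt n\,\big\{\mathbb P(\tau_1>n)+r\,\mathbb P(\tau_2>n)\big\}\ge c_0\,\alpha_1\sigma. \tag{5}$$
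*In particular $\mathbb E\sqrt{\tau_1}+\mathbb E\sqrt{\tau_2}=\infty$. If $\sigma<\infty$, Algorithm 1 attains equality in both bounds for every $K$.*

2. *For all large $n$,*
$$\mathbb E[\tau_1\wedge n]+r\,\mathbb E[\tau_2\wedge n]\ge0.3\,\alpha_1t_n .$$
*Algorithm 1 with $K=1$ satisfies $\mathbb E[\tau_i\wedge n]\le1+6t_n$ for $i=1,2$ and all $n$.*

The proof rests on two lemmas. The first shows that an exact pair must sometimes run forever when the product of the means is less than one. It uses the contamination argument of Bahadur and Savage (1956) and Jacob and Thiery (2015), once on each side.

**Lemma 2.** *Run an exact pair on distributions $\tilde F,\tilde G$ on $[0,\infty)$ with positive means and $\mathsf m(\tilde F)\mathsf m(\tilde G)<1$. Let $u_i$ be the probability that test $i$ never stops, and $p_i$ the probability that it stops and accepts. Then*

$$u_1+\mathsf m(\tilde F)\,u_2\ge\big\{1/\mathsf m(\tilde G)-\mathsf m(\tilde F)\big\}\,p_2 .$$

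*Proof.* Let $G_\varepsilon=(1-\varepsilon)\tilde G+\varepsilon\delta_z$, with $z>0$ chosen so that $(\tilde F,G_\varepsilon)\in\mathcal M$. As $\varepsilon\to0$, the law of any fixed number of rounds converges in total variation. Considering acceptance and rejection by round $n$, and then letting $n\to\infty$, we obtain

$$p_i\le\liminf_{\varepsilon\to0}\alpha_i(\tilde F,G_\varepsilon)\le\limsup_{\varepsilon\to0}\alpha_i(\tilde F,G_\varepsilon)\le p_i+u_i. \tag{6}$$

Hence (2) gives $p_1\le\mathsf m(\tilde F)(p_2+u_2)$. Contaminating $\tilde F$ instead, so that its mean becomes $1/\mathsf m(\tilde G)$, gives $p_1+u_1\ge p_2/\mathsf m(\tilde G)$. Eliminating $p_1$ completes the proof. ∎

The second lemma is a Hellinger affinity bound. It shows that a test which may run forever under one law must be slow under nearby laws.

**Lemma 3.** *Let $\xi$ be a bounded function of one round. Under $\mathbb P^\pm$, let the rounds be independent with density proportional to $e^{\pm\xi}$ with respect to $F\otimes G$. Put $\lambda=\frac12\log(\mathbb Ee^{\xi}\,\mathbb Ee^{-\xi})$. If $\tau$ is a stopping time with $\mathbb P(\tau<\infty)=1$, then*

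$$\mathbb P^-(\tau=\infty)\le2\,\mathbb E[1-e^{-\lambda\tau}].$$

*Proof.* The likelihood ratios of the first $n$ rounds satisfy $L_n^+L_n^-=e^{-2\lambda n}$. Therefore

$$1+\mathbb P^-(\tau<\infty)\ge\mathbb P^+(\tau<\infty)+\mathbb P^-(\tau<\infty)=\mathbb E[L^+_\tau+L^-_\tau]\ge2\,\mathbb E[e^{-\lambda\tau}].\qquad ∎$$

*Proof of Theorem 2.* For $t\ge1$ let $\chi=\min\{\zeta/t,1\}$ and $\chi'=\min\{\zeta'/t,1\}$. Both lie in $[-1,1]$. Take $\xi=\chi+\chi'$ in Lemma 3 and call the resulting constant $\lambda_t$.

Under $\mathbb P^-$ the two estimators remain independent. Their means are $r(1-d)$ and $r^{-1}(1-d')$, where

$$d=\frac{\mathbb E[\zeta(1-e^{-\chi})]}{\mathbb Ee^{-\chi}}\in[0,1)$$

and $d'$ is defined likewise. Put $\delta_t=d+d'>0$. Since $1/(1-d')\ge1+d'$, Lemma 2 gives $u_1+ru_2\ge r\delta_tp_2$. As $t\to\infty$ the tilted laws converge to $F$ and $G$ in total variation, so $\liminf p_2\ge\alpha_2=\alpha_1/r$, as in (6). Lemma 3 now yields

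$$C(\lambda_t)\ge\tfrac12\big(\alpha_1-o(1)\big)\,\delta_t\qquad(t\to\infty). \tag{7}$$

We next estimate $\delta_t$ and $\lambda_t$. For $0<|z|\le1$ we have $1-e^{-1}\le(1-e^{-z})/z\le2$, and $\mathbb Ee^{-\chi}\to1$. If $\tilde\chi$ is an independent copy of $\chi$, then $\mathbb Ee^\chi\,\mathbb Ee^{-\chi}=\mathbb E\cosh(\chi-\tilde\chi)$. Also $\cosh z\le1+z^2$ on $[-2,2]$. These facts give

$$\delta_t\ge\big(1-e^{-1}-o(1)\big)\frac{V(t)}t,\qquad\lambda_t\le\mathbb E[\chi^2]+\mathbb E[\chi'^2]\le\frac{V(t)}{t^2}. \tag{8}$$

When $\sigma<\infty$ the same inequalities justify dominated convergence, which gives

$$t\,\delta_t\to\sigma^2,\qquad t^2\lambda_t\to\sigma^2/2. \tag{9}$$

*Lower bound in part 2.* Take $t=t_n$, so that $\lambda_t\le1/n$. Since $C$ is increasing, (7) and (8) give

$$C(1/n)\ge0.3\,\alpha_1t_n/n\quad\text{for large }n. \tag{10}$$

It remains to use $\tau\wedge n\ge n(1-e^{-\tau/n})$.

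*Part 1.* If $\sigma=\infty$, the bound on $C$ follows from (10). Otherwise fix $\varepsilon>0$ and take $t=(1+\varepsilon)\sigma/\sqrt{2\lambda}$. By (9), $\lambda_t\le\lambda$ for small $\lambda$. Then (7) and (9) give

$$\liminf_{\lambda\downarrow0}\frac{C(\lambda)}{\sqrt\lambda}\ge\frac{\alpha_1\sigma}{(1+\varepsilon)\sqrt2},$$

and we let $\varepsilon\to0$. For the tails, note that

$$C(\lambda)=(1-e^{-\lambda})\sum_{n\ge0}e^{-\lambda n}\big\{\mathbb P(\tau_1>n)+r\,\mathbb P(\tau_2>n)\big\}$$

and $\int_0^\infty e^{-s}s^{-1/2}\mathrm ds=1/(\sqrt2c_0)$. If $c$ denotes the left side of (5), it follows that $\limsup C(\lambda)/\sqrt\lambda\le c/(\sqrt2c_0)$. This proves (5). Equality for Algorithm 1 follows from (3) and

$$\frac{g_K(r)}{1+r^K}+r\,\frac{g_K(1/r)}{1+r^{-K}}=g_K(r).$$

*Upper bound in part 2.* For $K=1$, concavity gives $\phi(r)-\phi(U_k)\le(1-U_k/r)_+$, and similarly for $\psi$. By Theorem 1,

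$$\mathbb P(\tau>k)\le\frac1{2k}\Big(\mathbb E\Big|\sum_{i\le k}\zeta_i\Big|+\mathbb E\Big|\sum_{i\le k}\zeta'_i\Big|\Big).$$

Truncating at $t_k$ and centring both parts, we find

$$\mathbb E\Big|\sum_{i\le k}\zeta_i\Big|\le\big(k\,\mathbb E[\zeta^2;|\zeta|\le t_k]\big)^{1/2}+2k\,\mathbb E[|\zeta|;|\zeta|>t_k]\le3t_k .$$

Thus $\mathbb P(\tau>k)\le3t_k/k\le3t_n/\sqrt{nk}$ for $1\le k\le n$. Summing over $0\le k<n$ completes the proof. ∎

**Example 2** (Example 1, ctd). Here $\sigma=1$. With $K=1$, Algorithm 1 accepts each move with probability $1/2$, and $\mathbb P(\tau>n)\sim c_0/(4\sqrt n)$. No exact pair with this acceptance probability has a smaller total tail constant, although the estimators take only the values $0$, $1$ and $2$. The cost comes from not knowing that they are bounded.

**Remark 1.** Let $\tau$ be the number of rounds used by one transition at equilibrium, and let $c=2^{-3/2}\int_{x\ne y}\pi(\mathrm dx)q(x,\mathrm dy)\,\alpha_1(x,y)\sigma(x,y)$. Theorem 2 and Fatou's lemma give $\liminf_{\lambda\downarrow0}\mathbb E[1-e^{-\lambda\tau}]/\sqrt\lambda\ge c$. The total cost $T_M$ of $M$ independent such transitions therefore satisfies $\limsup_M\mathbb E\exp(-\theta T_M/M^2)\le e^{-c\sqrt\theta}$ for all $\theta>0$. If $c>0$, it is at least of order $M^2$.

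### 3.2 Both directions and non-negativity are needed

**Proposition 1.** *An exact pair never accepts in either of the following cases:*

1. *each test ignores one of the sequences $(R_i)$ and $(R'_i)$;*
2. *exactness is also required for estimators that can be negative.*

*Proof.* In the first case both tests stop almost surely for any two laws with finite positive means, since each such law belongs to some pair in $\mathcal M$. Given $(F,G)\in\mathcal M$, halve the estimator that test 2 ignores. Lemma 2 gives $\alpha_2=p_2=0$.

In the second case, atoms of mass $\varepsilon$ can move the means to $2r$ and $1/(2r)$. Letting $\varepsilon\to0$ as in (6) gives $\alpha_1=2r\alpha_2$, while $\alpha_1=r\alpha_2$. ∎

In particular, no rule that uses only estimates for the proposed move can repair the substitution of Example 1 in general, however many estimates it draws.

## 4 MHAAR on a stack

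Theorem 2 concerns decisions that are final. We now allow a move to be undone later, and obtain an algorithm that uses at most one round per iteration.

### 4.1 The algorithm

Define a kernel $J(x,\mathrm d(x',w))$, which produces a position and a weight, as follows. Draw $y\sim q(x,\cdot)$ and one round $(R,R')$.

- With probability $1/2$, set $w=1$ and accept $y$ with probability $\min\{1,R\}$.
- Otherwise set $w=RR'$ and accept $y$ with probability $\min\{1,1/R'\}$.

Put $x'=y$ on acceptance and $x'=x$ otherwise. Given $y$, we have $\mathbb E[w]=1$ and $\mathbb E[w;\text{accept}]=\bar\alpha(x,y)$. Hence

$$\hat J(x,\mathrm d(x',w))=w\,J(x,\mathrm d(x',w))$$

is a Markov kernel whose $x'$-marginal is $\bar P$.

A *stack* is a sequence of cells $s=((x_0,w_0),(x_1,w_1),\dots)$ in $\mathsf X\times(0,\infty)$, with cell $0$ on top. Running $\hat J$ at equilibrium produces a stationary sequence of cells. Let $\nu$ be its law read backwards in time, so that the top cell is the most recent. Under $\nu$ we have $x_0\sim\pi$, and

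$$\nu(\mathrm ds)\,\hat J(x_0,\mathrm d(x',w))=\nu(\mathrm ds'),\qquad s'=((x',w),s). \tag{11}$$

> **Algorithm 3: MHAAR on a stack**
>
> 1. With probability $1/2$, draw $(x',w)\sim J(x_0,\cdot)$ and push it onto the stack with probability $\min\{1,w\}$.
> 2. Otherwise pop the top cell with probability $\min\{1,1/w_0\}$.

This is an asymmetric update in the sense of Andrieu et al. (2018), with push and pop as the two proposals. Chains that extend and retract a path have been used for self-avoiding walks (Berretti and Sokal, 1985), approximate counting (Sinclair and Jerrum, 1989) and quantum Monte Carlo (Baroni and Moroni, 1999). The point here is that (1) alone supplies weights under which the path is that of a $\pi$-invariant chain.

### 4.2 Validity and performance

Let $S_t$ be the stack at time $t$ and $X_t$ its top position. Put $\omega(w)=\max\{1,w\}$, and write $\nu(\omega h)$ for the $\nu$-mean of $\omega(w_0)h(x_0)$. A kernel is called ergodic if its stationary chain is ergodic. Let

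$$\kappa=\sup_{x,y}\ \frac{1}{r(x,y)^2}\int s^2F_{x,y}(\mathrm ds)\ \ge1 .$$

Averaging $N$ independent estimates replaces $\kappa$ by $1+(\kappa-1)/N$.

**Theorem 3.** *Assume (1) and that $P$ is ergodic.*

1. *Algorithm 3 is $\nu$-reversible and ergodic.*

2. *Suppose that $\kappa<\infty$ and $f=h-\bar Ph$ with $h\in L^2(\pi)$. Add a constant to $h$ so that $\nu(\omega h)=0$. If $S_0\sim\nu$, then*
$$n^{-1/2}\sum_{t<n}f(X_t)\Rightarrow\mathcal N(0,v_f),\qquad v_f=4\nu(\omega h^2)-\pi(f^2).$$

3. *If $\kappa<\infty$ and $\mathrm{Gap}_R(P)>0$, then every centred $f\in L^2(\pi)$ has this form, and*
$$v_f\le\frac{32\,\kappa^4\,\pi(f^2)}{\mathrm{Gap}_R(P)^2}.$$

*Proof.* *Part 1.* By (11),

$$\nu(\mathrm ds)\,J(x_0,\mathrm d(x',w))\min\{1,w\}=\nu(\mathrm ds')\min\{1,1/w\},$$

which is detailed balance between pushes and pops.

Since $\bar\alpha>0$, the kernels $P$ and $\bar P$ have the same invariant sets, so $\bar P$ is ergodic. Under $\nu$ the weights are independent given the positions, with laws determined by consecutive positions. Hence $\nu$ is ergodic for the shift. A pop is this shift and has positive probability in every state. Any invariant set of the algorithm is therefore shift invariant up to a null set, and so trivial.

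*Part 2.* We first show that

$$\sup_x\int J(x,\mathrm d(x',w))\,w\,\omega(w)\le2\kappa^2,\qquad\nu(\omega h^2)\le2\kappa^2\pi(h^2). \tag{12}$$

In the first branch of $J$ we have $w\omega(w)=w$, and in the second $w\omega(w)\le w+w^2$. This gives the first bound. For the second, write $\nu(\omega h^2)=\int\pi(\mathrm dx)J(x,\mathrm d(x',w))\,w\omega(w)h(x')^2$.

- The term $w$ contributes $\pi(h^2)$.
- On rejection, the term $w^2$ contributes at most $\kappa^2\pi(h^2)/2$.
- On acceptance it contributes at most $\kappa\pi(h^2)/2$, because $\mathbb E[R^2R'^2\min\{1,1/R'\}]\le\kappa\,r(x,y)$.

Adding these proves (12).

Let $\Delta_t^h$ equal $\omega(w)h(x)$ if a cell $(x,w)$ is pushed at step $t$, its negative if that cell is popped, and zero if nothing changes. Since $\min\{1,w\}\omega(w)=w$ and $\min\{1,1/w\}\omega(w)=1$,

$$\mathbb E[\Delta^h_t\mid\text{past}]=\tfrac12(\bar Ph-h)(X_t).$$

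With $Z_n^h=\sum_{t<n}\Delta_t^h$, it follows that

$$\sum_{t<n}f(X_t)=2M_n-2Z_n^h,\qquad M_n=\sum_{t<n}\big\{\Delta_t^h+\tfrac12f(X_t)\big\}, \tag{13}$$

where $M_n$ is a martingale. At stationarity, pushes and pops each contribute $\nu(\omega h^2)/2$ to $\mathbb E[(\Delta_t^h)^2]$. The increments of $M_n$ are therefore stationary and ergodic with variance $v_f/4$. By the martingale central limit theorem, it remains to show that $Z_n^h/\sqrt n\to0$ in probability.

Call a cell of $S_n$ *new* if it was pushed during the run, and a cell of $S_0$ *lost* if it has been popped. Then

$$Z_n^h=\sum_{\text{new}}\omega(w)h(x)-\sum_{\text{lost}}\omega(w)h(x). \tag{14}$$

Taking $h=1$ gives a martingale $Z^1$. Put $Z^*_n=\max_{t\le n}|Z_t^1|$. There are no new cells immediately after a cell is lost, so

$$\sum_{\text{lost}}\omega(w)\le Z_n^*,\qquad\sum_{\text{new}}\omega(w)\le2Z^*_n. \tag{15}$$

As $\omega\ge1$, these also bound the numbers of lost and new cells. Doob's inequality and (12) give $Z_n^*=O_{\mathbb P}(\sqrt n)$.

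Let $\Psi_k(s)=\max_{j\le k}|\sum_{i<j}\omega(w_i)h(x_i)|$. Since $\nu(\omega h)=0$, the ergodic theorem gives $\Psi_k/k\to0$ $\nu$-almost surely. On the event $2Z_n^*\le k$ we have $|Z^h_n|\le\Psi_k(S_n)+\Psi_k(S_0)$, and both stacks have law $\nu$. Take $k=\lceil L\sqrt n\rceil$, let $n\to\infty$, and then let $L\to\infty$.

*Part 3.* If $W\ge0$ has mean one, the Cauchy–Schwarz inequality gives $\mathbb E\min\{1,W\}\ge1/\mathbb E[W\omega(W)]$. Applying this to $R/r$ and $rR'$ in (4) gives $\bar\alpha\ge\min\{1,r\}/(2\kappa)$. Hence $\mathrm{Gap}_R(\bar P)\ge\mathrm{Gap}_R(P)/(2\kappa)$.

The equation $f=h_0-\bar Ph_0$ thus has a solution with $\pi(h_0^2)\le4\kappa^2\pi(f^2)/\mathrm{Gap}_R(P)^2$. The normalisation in part 2 minimises $\nu(\omega h^2)$ over additive constants, so $v_f\le4\nu(\omega h_0^2)$. Now apply (12). ∎

**Example 3** (Example 1, ctd). Here $\bar\alpha=3/4$ in both directions. The conditional means of $\omega(w_0)$ given $x_0=x$ and $x_0=y$ are $7/4$ and $5/4$. For $f(x)=1$ and $f(y)=-1$, we have $h=2f/3$ up to a constant, and $v_f=43/27$. The error after $n$ rounds is of order $n^{-1/2}$, although every exact pair of tests that moves at all has infinite expected cost.

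### 4.3 Initialisation

The stack need not be drawn from $\nu$. The *trivial stack* at $x$ consists of copies of $(x,1)$. Starting from it amounts to keeping a finite list and ignoring attempts to pop its last cell.

**Theorem 4.** *Assume (1), that $P$ is ergodic and that $\kappa<\infty$. Start Algorithm 3 from the trivial stack at a point whose law is absolutely continuous with respect to $\pi$.*

1. *For every $f\in L^1(\pi)$, $n^{-1}\sum_{t<n}f(X_t)\to\pi(f)$ in probability.*
2. *If $f-\pi(f)=h-\bar Ph$ with $h\in L^2(\pi)$, the error is $O_{\mathbb P}(n^{-1/2})$. This covers all $f\in L^2(\pi)$ when $\mathrm{Gap}_R(P)>0$.*
3. *The largest number of new cells stored up to time $n$ has expectation at most $8\kappa\sqrt n$.*

The proof is in Appendix B.

## 5 Discussion

Our results identify what the structural assumption of Andrieu et al. (2018) provides. Exactness does not require it. It allows an exact and final decision after a bounded number of estimates, whereas under (1) alone that number must have an infinite moment of order $1/2$. Algorithms 1 and 2 therefore mainly establish what is possible, and Algorithm 3 is the one suited to long runs.

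Algorithm 3 has a cost of its own. Since $\omega\ge1$, we have $v_f\ge4\,\mathrm{var}_\pi(h)-\pi(f^2)$, so the quadratic dependence on the relaxation time is real. We do not know whether another algorithm based only on (1) can achieve linear dependence. We also do not know whether the optimal constant in (5) can be attained with a bounded amount of arithmetic per round.

## Appendix A: Proof of Lemma 1

Extend the rounds to an i.i.d. sequence indexed by $\mathbb Z$. Put $W_i=R_iR_i'$, and define $T_0=0$ and $T_j-T_{j-1}=W_j-1$.

Let $H_n=\max_{0\le k\le n}T_k$ and $H'_n=\max_{1\le k\le n}T_k\ge-1$. Given the rounds, the event $\tau>n$ has probability $(-H_n')_+=H_n-H_n'$. Separating the first step gives $\mathbb EH_n'=\mathbb EH_{n-1}$. The formula $\mathbb EH_n=\sum_{k=1}^n\mathbb E(T_k)_+/k$ of Kac (1954) then yields

$$\mathbb P(\tau>n)=\frac{\mathbb E(T_n)_+}n=\frac{\mathbb E|T_n|}{2n},$$

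which tends to zero by the law of large numbers in $L^1$.

For $i\le j$, let $I_{i,j}$ be the set of levels $\ell\in(T_{i-1}-1,T_{i-1})$ such that $j$ is the first index $k\ge i$ with $T_k>\ell$. The length $|I_{1,n}|$ is the conditional probability that $\tau=n$.

For fixed $j$ the sets $I_{i,j}$ are disjoint, since $\ell\in I_{i,j}$ identifies $i-1$ as the last index before $j$ at which the walk exceeds $\ell$. They all lie in $(T_{j-1}-1,T_j)$, which has length $W_j$. By stationarity, for any measurable $\varphi\ge0$,

$$\mathbb E\varphi(R_\tau,R_\tau')=\sum_{i\le0}\mathbb E\big[|I_{i,0}|\,\varphi(R_0,R_0')\big]\le\mathbb E[W_0\,\varphi(R_0,R_0')].$$

Both sides integrate $\varphi$ against a probability measure, so the two measures are equal. ∎

## Appendix B: Proof of Theorem 4

Convergence in probability and tightness are preserved under an absolutely continuous change of measure. We may therefore assume that the starting point has law $\pi$. We first obtain bounds that are uniform in the starting point $x$. The identities (13)–(15) remain valid.

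*The height of the stack.* By (12), pushes contribute at most $\kappa^2n$ to $\mathbb E\sum_{t<n}(\Delta_t^1)^2$. Each new cell is popped at most once, so pops of new cells contribute no more than this. Lost cells have weight one and contribute at most $n$. Thus $\mathbb E[(Z^1_n)^2]\le3\kappa^2n$, and Doob's inequality gives

$$\mathbb EZ_n^*\le4\kappa\sqrt n. \tag{16}$$

Part 3 follows from (15).

*Comparison with a reversible measure.* Identify the state with its finite list of new cells, and let $o$ be the empty list. Let $\Pi$ be the transition kernel on lists. Let $\mu_k^x$ be the law of $k$ cells generated by $\hat J$ from $x$. As in Theorem 3, $\Pi$ is reversible for $\mu^x=\sum_{k\ge0}\mu^x_k$, which gives mass one to $o$. Hence

$$\Pi^t(o,\mathrm ds)=\mu^x(\mathrm ds)\,\Pi^t(s,o).$$

At each visit to $o$ a cell is lost with probability $1/2$. By (15) and (16), $\sum_{t<n}\Pi^t(o,o)\le8\kappa\sqrt n$. The strong Markov property gives the same bound for $\sum_{t<n}\Pi^t(s,o)$. Consequently, for $\varphi\ge0$,

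$$\mathbb E_x\sum_{t<n}\varphi(S_t)\le8\kappa\sqrt n\;\mu^x(\varphi). \tag{17}$$

Moreover, $\int\mu^x(\mathrm ds)\Pi^n(s,o)^2=\Pi^{2n}(o,o)$ is non-increasing in $n$, because $\Pi$ is a contraction of $L^2(\mu^x)$. It is therefore at most $n^{-1}\sum_{t<2n}\Pi^t(o,o)\le12\kappa/\sqrt n$. By the Cauchy–Schwarz inequality,

$$\mathbb P_x(S_n\in A)^2\le12\kappa\,n^{-1/2}\mu^x(A). \tag{18}$$

Now average over $x\sim\pi$, which turns $\mu_k^x$ into the law of the top $k$ cells under $\nu$. Fix $L\ge1$ and let $H=\lceil L\sqrt n\rceil\le2L\sqrt n$. By part 3, the list reaches length $H$ by time $n$ with probability at most $8\kappa/L$.

Let $\varphi\ge0$ be a function of the top cell with $\varphi(x,1)\le\varphi(x,w)$ for all $w$. Apply (17) to its restriction to lists shorter than $H$. Markov's inequality gives, for $\varepsilon>0$,

$$\mathbb P\Big(\frac1n\sum_{t<n}\varphi(S_t)>\varepsilon\Big)\le\frac{8\kappa}L+\frac{16\kappa L\,\nu(\varphi)}\varepsilon. \tag{19}$$

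*Part 2.* Assume $\pi(f)=0$ and use (13). The conditional variance of an increment of $M_n$ is at most

$$\varphi(x,w)=\tfrac12\omega(w)h(x)^2+\tfrac12\int J(x,\mathrm d(x',w'))\,w'\omega(w')h(x')^2,$$

evaluated at the top cell. We have $\nu(\varphi)=\nu(\omega h^2)<\infty$. By (19), the predictable quadratic variation of $M_n$ is $O_{\mathbb P}(n)$. Stopping the martingale before this variation exceeds a large multiple of $n$, and using Chebyshev's inequality, gives $M_n=O_{\mathbb P}(\sqrt n)$.

In (14), the lost cells contribute at most $|h(X_0)|Z_n^*=O_{\mathbb P}(\sqrt n)$. For the new cells, let $A$ be the set of lists shorter than $H$ on which $\sum\omega(w)|h(x)|>b\sqrt n$. Markov's inequality gives

$$\int\pi(\mathrm dx)\,\mu^x(A)\le\frac{H^2\,\nu(\omega|h|)}{b\sqrt n}.$$

By (18) and Jensen's inequality, $\mathbb P(S_n\in A)^2\le48\kappa L^2\nu(\omega|h|)/b$. Choosing first $L$ and then $b$ large shows that $Z_n^h=O_{\mathbb P}(\sqrt n)$. This proves the rate. The statement about the spectral gap follows from part 3 of Theorem 3.

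*Part 1.* By the mean ergodic theorem, $(I-\bar P)L^2(\pi)$ is dense among the centred functions of $L^2(\pi)$, and hence among those of $L^1(\pi)$. Write $f-\pi(f)=f_1+f_2$, with $f_1\in(I-\bar P)L^2(\pi)$ and $\pi(|f_2|)\le\eta$. The averages of $f_1$ tend to zero in probability by part 2. Those of $f_2$ are controlled by (19) with $\varphi=|f_2|$. Let $n\to\infty$, then $\eta\to0$, and then $L\to\infty$. ∎
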